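\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\abs}{abs}

\theoremstyle{plain}
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{corollary}[theorem]{COROLLARY}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{DEFINITION}
\newtheorem{lemma}[theorem]{LEMMA}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{REMARK}
\numberwithin{equation}{section}

\title{Nearly Orthogonal Jacobians in High Dimension:\\ Sharp Geometric Rigidity for Gaussian Inputs}
\author{Claude}
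\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous network with orthogonal Jacobian can be nonlinear only by reversing orientation. We determine how much of this rigidity survives in high dimension when the Jacobian is only nearly orthogonal. Let $F:\R^n\to\R^n$ be Lipschitz and let its input be standard Gaussian. Let $\varepsilon$ be the root mean square deviation of the Jacobian singular values from one, and let $p$ be the probability of a negative Jacobian determinant. We prove that the variance of the Jacobian, divided by $n$, is at most $C(n^2\varepsilon^2+p)$. Nothing is assumed on architecture, depth or injectivity. The scale $1/n$ is critical: for $n\ge3$, ReLU networks with $\varepsilon\le C/n$ and arbitrarily small $p$ approximate every $1$-Lipschitz map on compact sets. It follows that the best constant in the Friesecke--James--M\"uller rigidity estimate for the Gaussian measure has order exactly $n$. We also show that the constant is at least $cn$ on every bounded domain, and at most $Cn^{5/2}\sqrt{\log n}$ on every isotropic convex body.
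\end{abstract}

\section{Introduction}\label{se:introduction}

Backpropagated gradients keep their size when the singular values of the network Jacobian stay near one. This regime, called \emph{dynamical isometry} \cite{saxe}, has guided the initialization of very deep networks \cite{pennington,xiao}. Massucco, Murari and Sch\"onlieb \cite{mms} study its extreme case, in which the Jacobian is orthogonal almost everywhere. Their basic examples are the feedforward layer
\begin{equation}\tag{$\mathcal{A}$}\label{eq:A}
x\mapsto A^\top \abs(Bx+b)
\end{equation}
and the residual layer
\begin{equation}\tag{$\mathcal{B}$}\label{eq:B}
x\mapsto x-2B^\top\mathrm{ReLU}(Bx+b),
\end{equation}
where $A$ and $B$ are orthogonal and $\abs$ is the entrywise absolute value. They relate these layers to the rigid maps of mathematical origami \cite{dmp}. Such maps owe all their nonlinearity to folding. Indeed, by Liouville's theorem, a Lipschitz map of $\R^n$ whose Jacobian is a rotation almost everywhere is affine \cite{reshetnyak}.

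With other activations, or after unconstrained training, a Jacobian is at best close to orthogonal. How much nonlinearity does this slack allow? In a fixed dimension the answer is the geometric rigidity estimate of Friesecke, James and M\"uller \cite{fjm}. If $\mu$ is the uniform measure on a bounded Lipschitz domain, then
\begin{equation}\label{eq:fjm}
\min_{R\in SO(n)}\|F'-R\|_{L^2(\mu)}\le \kappa\,\big\|\dist(F',SO(n))\big\|_{L^2(\mu)}
\end{equation}
with $\kappa$ independent of $F$. For networks, however, $n$ is the large parameter, and \eqref{eq:fjm} says little until one knows how $\kappa$ grows with it.

Linearizing suggests that it need not grow, since Korn's inequality for the Gaussian measure has a dimension-free constant \cite{carrapatoso}. Layer \eqref{eq:A} shows that this is misleading. For $F=\abs$ and Gaussian inputs, the left-hand side of \eqref{eq:fjm} is $\sqrt{2n}$, while $\dist(F',SO(n))\le2$. Thus $\kappa$ grows at least like $\sqrt n$. We show that the true order is $n$.

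\subsection*{Main contributions}
We first prove that, for standard Gaussian inputs, the nonlinearity of any Lipschitz map of $\R^n$ is controlled by two quantities: the spread of its Jacobian singular values and its probability of reversing orientation (Theorem~\ref{thm:main}). Both coefficients have the optimal dependence on $n$. For networks that rarely reverse orientation, this locates a transition in expressivity. If the singular values are within $o(1/n)$ of one in mean square, the network is nearly affine. With a tolerance of $C/n$, and $n\ge3$, every $1$-Lipschitz map can be approximated on compact sets (Theorem~\ref{thm:flex}).

We then extend the estimate, with the same powers of $n$, to data that satisfy a Poincar\'e inequality and are observed with Gaussian noise. Finally, we prove that the constant in \eqref{eq:fjm} is polynomial in $n$ for the ball, the cube and all isotropic convex bodies. On these domains our upper and lower exponents do not match. To our knowledge, no polynomial upper bound was known for them or for the Gaussian measure.

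\subsection*{Outline of the paper}
Section~\ref{se:related} reviews earlier work. Section~\ref{se:theory} states the results and applies them to the layers of \cite{mms}. Section~\ref{se:mechanism} derives the Gaussian estimate from a truncated form of the Piola identity. Section~\ref{se:discussion} discusses limitations and open questions. The remaining proofs are in the appendices.

\subsection*{Notation}
Throughout, $n\ge2$, and $c,C$ are positive absolute constants that may change from line to line. We write $\cO(n)$ for the orthogonal matrices and $SO(n)$ for the rotations. The symbol $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ is the operator norm, and $M:H=\mathrm{tr}(M^\top H)$. A matrix $M$ has singular values $\sigma_i(M)$ and cofactor matrix $\cof M$. We set
\[
d(M)=\dist(M,\cO(n))=\Big(\sum_{i=1}^n(\sigma_i(M)-1)^2\Big)^{1/2},\qquad d_+(M)=\dist(M,SO(n)).
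\]
The Jacobian of $F$ is $F'$, and $\gamma$ denotes both the standard Gaussian measure on $\R^n$ and its density. We fix once and for all a smooth nonincreasing function $\chi:\R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$.

\section{Related works}\label{se:related}

\paragraph{Dynamical isometry and Lipschitz networks.} The analyses in \cite{pennington,xiao} describe the Jacobian spectrum of wide networks with random weights. The characterization in \cite[Theorem 3.6]{mms} is deterministic and concerns exact orthogonality. Networks with $1$-Lipschitz layers were recently shown to be dense among $1$-Lipschitz maps \cite{goujon,mfs}, with no constraint on orientation. Our estimates hold for all weights, but they concern the function computed and say nothing about training.

\paragraph{Geometric rigidity.} Estimate \eqref{eq:fjm} builds on work of John \cite{john} and Reshetnyak \cite{reshetnyak}. Its proof in \cite{fjm} reduces to bounded gradients and then compares $\cof M$ with $M$. This comparison costs a factor exponential in $n$, as $M=2I_n$ shows. A recent proof proceeds by compactness \cite{cdm26}. Lewicka and M\"uller \cite{lm} computed the optimal constant for Lebesgue measure on the whole plane. The dimension dependence of linear Korn inequalities is studied in \cite{carrapatoso,cassese}. In machine learning, Buchholz and Sch\"olkopf \cite{bs} use geometric rigidity, with dimension-dependent constants, to prove approximate identifiability of nearly isometric representations.

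\paragraph{Tools.} Luckhaus and Zemas \cite{lz} prove rigidity for maps of the sphere by comparing a signed volume with the sharp Poincar\'e inequality. Lemma~\ref{lem:coarse} uses a Gaussian form of that idea. Heat flow is used to regularize almost isometric maps in \cite{cdm24}, and the semigroup calculus we need is standard \cite{bgl}. Our stopping argument is in the spirit of John's work and of stochastic localization \cite{eldan}. The lower bound is a staircase laminate in the sense of \cite{faraco,cfm}. Gluing local estimates by a weighted Poincar\'e inequality goes back to \cite{fjm}. The main new ingredient is Theorem~\ref{thm:piola}, which removes large determinants at a cost polynomial in $n$.

\section{Theoretical characterization: approximate Jacobian orthogonality}\label{se:theory}

We describe a network by three numbers that depend only on its input-to-output map.

\begin{definition}
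Let $X$ have an absolutely continuous law $\mu$ on $\R^n$, and let $F:\R^n\to\R^n$ be Lipschitz. The \emph{nonlinearity}, \emph{isometry defect} and \emph{reversal probability} of $F$ are
\[
\cN_\mu(F)=\E|F'(X)-\E F'(X)|^2,\qquad \cD_\mu(F)=\E\, d(F'(X))^2,\qquad p_\mu(F)=\PP(\det F'(X)<0).
\]
We denote by $\kappa(\mu)\in[0,\infty]$ the least constant for which \eqref{eq:fjm} holds for all such $F$.
\end{definition}

Every $1$-Lipschitz map has $\cN_\mu\le n$, so $\cN_\mu/n$ is the natural relative measure of nonlinearity. By the Gaussian Poincar\'e inequality, $\cN_\gamma(F)$ also bounds the squared $L^2(\gamma)$ distance from $F$ to the affine maps.

\begin{theorem}\label{thm:main}
For every $n\ge 2$ and every Lipschitz map $F:\R^n\to\R^n$,
\[
\cN_\gamma(F)\le C\big(n^2\,\cD_\gamma(F)+n\,p_\gamma(F)\big).
\]
\end{theorem}

The proof is in Section~\ref{se:mechanism}. The constant does not depend on the Lipschitz constant of $F$. Composing $F$ with a reflection, we may replace $p_\gamma(F)$ by $\PP(\det F'>0)$. With $\varepsilon^2=\cD_\gamma/n$, the estimate reads $\cN_\gamma/n\le C(n^2\varepsilon^2+p_\gamma)$. The next result shows that rigidity is lost once $\varepsilon$ reaches a constant multiple of $1/n$. The ReLU networks in it may have any finite depth and hidden widths.

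\begin{theorem}\label{thm:flex}
Let $n\ge3$ and $\eta>0$, and let $\mu$ be any absolutely continuous probability measure on $\R^n$. Consider the ReLU networks $F:\R^n\to\R^n$ with
\[
\E\max_i\big(\sigma_i(F'(X))-1\big)^2\le \frac{C}{n^2}\qquad\text{and}\qquad p_\mu(F)\le\eta ,
\]
where $C$ is a suitable absolute constant.
\begin{enumerate}
\item They approximate every $1$-Lipschitz map $\R^n\to\R^n$ uniformly on any compact set.
\item One of them satisfies $\cN_\mu(F)\ge n/4$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:flex} for the proof.

\begin{remark}
Suppose that $\cN_\mu\le a\,\cD_\mu+b\,p_\mu$ for all Lipschitz maps, with $n\ge3$. The networks of Theorem~\ref{thm:flex} have $\cD_\mu\le C/n$, so letting $\eta\to0$ gives $a\ge cn^2$. The layer $\abs(x-\bar x)$, where $\bar x$ is the vector of coordinate medians of $\mu$, has $\cN_\mu=n$ and $\cD_\mu=0$, so $b\ge n$. Hence neither power of $n$ in Theorem~\ref{thm:main} can be lowered, for any absolutely continuous input law.
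\end{remark}

To pass to \eqref{eq:fjm}, define
\[
W(M)=n^2d(M)^2+n\,1_{\{\det M<0\}},
\]
so that $\E W(F')=n^2\cD_\mu+np_\mu$. If $\det M\ge0$ then $d_+(M)=d(M)$. Otherwise $\max\{1,d(M)\}\le d_+(M)\le d(M)+2$. Therefore
\begin{equation}\label{eq:compare}
d_+^2\le 2d^2+8\cdot1_{\{\det<0\}}\le4W,\qquad W\le2n^2d_+^2 .
\end{equation}
Since $d_+$ is $1$-Lipschitz, we also have
\begin{equation}\label{eq:mean}
\cN_\mu(F)\le\min_{R\in SO(n)}\E|F'-R|^2=\cN_\mu(F)+d_+(\E F')^2\le3\,\cN_\mu(F)+2\,\E\, d_+(F')^2 .
\end{equation}

\begin{corollary}\label{co:kappa}
Let $n\ge3$. Then $\kappa(\gamma)\le Cn$, and $\kappa(\mu)\ge cn$ for every absolutely continuous probability measure $\mu$.
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:main}, \eqref{eq:compare} and \eqref{eq:mean}. For the lower bound, take the network in part 2 of Theorem~\ref{thm:flex} with $\eta=1/n$. It has $\cN_\mu\ge n/4$ and, by \eqref{eq:compare}, $\E\, d_+(F')^2\le C/n$.
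\end{proof}

We now read Theorem~\ref{thm:main} on two architectures from \cite{mms}.

\paragraph{Networks with orthogonal Jacobian.} Let $F$ be a composition of any number of layers \eqref{eq:A} and \eqref{eq:B}. Let $\nu(x)$ count the neurons that reflect at the input $x$, namely those with negative preactivation in \eqref{eq:A} and positive preactivation in \eqref{eq:B}. Then $\cD_\gamma(F)=0$, and $\det F'(x)=(-1)^{\nu(x)}$ up to a fixed sign. Hence
\[
\min\{\PP(\nu\text{ is even}),\ \PP(\nu\text{ is odd})\}\ \ge\ c\,\cN_\gamma(F)/n .
\]
No arrangement of folds, however deep, achieves a constant relative nonlinearity while keeping one orientation on nearly all inputs.

\paragraph{Networks with a persistent subspace.} The block construction in \cite[Section 4]{mms} gives maps $F(x)=U\Phi(U^\top x)$, where $U$ has $k$ orthonormal columns and $\Phi$ is a network on $\R^k$ with orthogonal Jacobian. If $\Phi$ is Lipschitz, then $\cN_\gamma(F)=\cN_\gamma(\Phi)\le Ck\,p_\gamma(\Phi)$. On the persistent subspace, nonlinearity still requires orientation reversal.

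\subsection{Dependence on the input distribution}

The optimal powers of $n$ persist for noisy data.

\begin{theorem}\label{thm:noise}
Let $\mu$ be the law of $Y+\beta Z$, where $\beta>0$ and $Z\sim\gamma$ is independent of $Y$. Suppose that $\Var g(Y)\le C_P\,\E|\nabla g(Y)|^2$ for all smooth bounded $g$. Then every Lipschitz $F:\R^n\to\R^n$ satisfies
\[
\cN_\mu(F)\le C\,(1+C_P/\beta^2)\,\big(n^2\,\cD_\mu(F)+n\,p_\mu(F)\big).
\]
\end{theorem}
\begin{proof}
Let $F_y(z)=F(y+\beta z)/\beta$ and $g(y)=\E F_y'(Z)$. Since $\partial_kg(y)=\beta^{-1}\E[F_y'(Z)Z_k]$, Bessel's inequality gives $|\nabla g(y)|^2\le\beta^{-2}\cN_\gamma(F_y)$. Thus
\[
\cN_\mu(F)=\E\,\cN_\gamma(F_Y)+\E|g(Y)-\E g(Y)|^2\le(1+C_P/\beta^2)\,\E\,\cN_\gamma(F_Y).
\]
Apply Theorem~\ref{thm:main} to each $F_y$ and average.
\end{proof}

On a bounded domain the Gaussians must shrink near the boundary, and we lose a further factor.

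\begin{theorem}\label{thm:domain}
Let $\mu$ be uniform on a bounded open set $\Omega\subset\R^n$, let $X\sim\mu$, and let $\delta(x)=\dist(x,\R^n\setminus\Omega)$. Suppose that $\Theta\ge1$ satisfies
\begin{equation}\label{eq:wp}
\Var g(X)\le\Theta\,\E\big[\delta(X)^2|\nabla g(X)|^2\big]
\end{equation}
for all bounded, locally Lipschitz $g:\Omega\to\R$. Then every Lipschitz $F:\R^n\to\R^n$ satisfies
\[
\min_{R\in SO(n)}\E|F'(X)-R|^2\le C\,\Theta\,(n+\log\Theta)\,\big(n^2\,\cD_\mu(F)+n\,p_\mu(F)\big).
\]
\end{theorem}

Recall that a convex body is \emph{isotropic} if its uniform measure has mean zero and covariance $I_n$.

\begin{corollary}\label{co:convex}
For uniform measures, $\kappa\le Cn^2$ on a Euclidean ball, $\kappa\le Cn^{5/2}$ on a cube, and $\kappa\le Cn^{5/2}\sqrt{\log n}$ on every isotropic convex body.
\end{corollary}

Both statements are proved in Appendix~\ref{app:domain}. By density, the upper bounds in Corollaries~\ref{co:kappa} and~\ref{co:convex} hold for all maps in $W^{1,2}(\mu)$.

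\section{The rigidity mechanism}\label{se:mechanism}

In this section the input is standard Gaussian and we drop the subscript $\gamma$. Let $F$ have mean zero, and let $a_k$ be the squared $L^2$ norm of its Hermite component of degree $k$. Then $\E|F|^2=\sum_{k\ge1} a_k$, $\E|F'|^2=\sum_{k\ge1} ka_k$ and $\cN(F)=\sum_{k\ge2}ka_k$. Hence
\begin{equation}\label{eq:hermite}
\cN(F)\le2\big(\E|F'|^2-\E|F|^2\big).
\end{equation}
So it suffices to show that $F$ cannot lose much variance.

\paragraph{The Piola identity.} The rows of $\cof F'$ are divergence free. Testing this against $\gamma F$ gives
\[
\E\big[n\det F'-F\cdot(\cof F')x\big]=0 .
\]
If $F'$ is exactly orthogonal, this yields $n(1-2p)\le(n\,\E|F|^2)^{1/2}$, and \eqref{eq:hermite} gives $\cN\le8np$. For nearly orthogonal Jacobians the argument fails, because the determinant can be exponentially large on a set that contributes almost nothing to $\cD$. We need a version of the identity that ignores such sets.

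Let $s(M)=(|M|^2-n)/2$. Since $|M|\le\sqrt n+d(M)$,
\begin{equation}\label{eq:s}
s\le\sqrt n\,d+d^2/2 .
\end{equation}
Given $K\ge1$, put $w(r)=\chi(r/(Kn))$. With $w$ and $w'$ evaluated at $r=(|x|^2+|y|^2)/2$, define
\begin{equation}\label{eq:G}
G(x,y,M)=\big(nw+w'|y|^2\big)\det M-(w-w')\;y\cdot(\cof M)x .
\end{equation}
For $r\le Kn$, this is the integrand of the identity above. Constants $C_K$ depend only on $K$.

\begin{theorem}[Truncated Piola identity]\label{thm:piola}
We have $|\chi(s(M))\,G(x,y,M)|\le C_Kn$ for all $x,y,M$. Moreover, every Lipschitz $F:\R^n\to\R^n$ satisfies
\[
\big|\E\big[\chi(s(F'))\,G(x,F,F')\big]\big|\le C_K\,n^2\,\cD(F).
\]
\end{theorem}

See Appendix~\ref{app:piola} for the proof. This gives Theorem~\ref{thm:main} up to a small additive error.

\begin{lemma}[Coarse estimate]\label{lem:coarse}
There is an absolute constant $\Lambda\ge1$ such that every Lipschitz $F:\R^n\to\R^n$ satisfies
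\[
\cN(F)\le\tfrac1{800}+\Lambda\,\E W(F').
\]
\end{lemma}
\begin{proof}
We may assume $\E F=0$. Write $e=\E W(F')$, $M=F'$ and $d=d(M)$. If $e\ge n/8$, then $\cN\le\E|M|^2\le2n+2\cD\le18e$. We therefore assume $e<n/8$, so in particular $\cD\le1$. Let
\[
\mathcal G=\{\sqrt n\,d\le1/2,\ \det M\ge0\},\qquad \PP(\mathcal G^c)\le4n\cD+p\le4e/n\le1/2 .
\]
On $\mathcal G$ we have $\sum_i|\sigma_i-1|\le\sqrt n\,d\le 1/2$. Hence, with $J=\det M$,
\[
\tfrac12\le J\le2,\qquad|J-1|\le2\sqrt n\,d,\qquad\|\cof M\|\le J(1+2d),\qquad\chi(s(M))=1 .
\]

Set $g=G(x,F,M)$, $r=(|x|^2+|F|^2)/2$ and $h=w(r)(n-r)$. Theorem~\ref{thm:piola} gives
\[
\E[1_{\mathcal G}\,g]\le C_Kn^2\cD+C_Kn\,\PP(\mathcal G^c)\le C_Ke .
\]
On $\mathcal G$ we have $|F\cdot(\cof M)x|\le J(1+2d)r$, and so
\[
g\ge Jh-2Jd\,rw-4Jr|w'|\ge Jh-8Kn\,d-\frac{Cr}{Kn}.
\]
Now $n\,\E d\le\sqrt e$, and $\E r\le3n$ by the Poincar\'e inequality. With $\omega=J1_{\mathcal G}$ we obtain
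\begin{equation}\label{eq:omega}
\E[\omega h]\le C/K+C_K(e+\sqrt e).
\end{equation}

We next remove the weight $\omega$. It satisfies $\E\omega\ge1/4$ and
\[
\Var\omega\le\E(\omega-1)^2\le4n\cD+\PP(\mathcal G^c)\le8e/n .
\]
As a function of $r$, $h$ has derivative bounded by $C$ and vanishes for $r\ge2Kn$. Also $|\nabla r|=|x+M^\top F|\le\sqrt{2r}\,(2+d)$. The Poincar\'e inequality gives $\Var h\le C_Kn$. Thus the covariance of $\omega$ and $h$ is at most $C_K\sqrt e$ in absolute value, and \eqref{eq:omega} implies $\E h\le C/K+C_K(e+\sqrt e)$.

Finally, $h\ge n-r$, because $w<1$ only where $r>n$. By \eqref{eq:hermite} and \eqref{eq:s},
\[
\cN\le4\,\E s(M)+4\,\E(n-r)\le C/K+C_K(e+\sqrt e).
\]
Fix $K$ with $C/K\le1/1600$, and use $C_K\sqrt e\le1/1600+400\,C_K^2\,e$.
\end{proof}

\paragraph{Removing the additive error.} Lemma~\ref{lem:coarse} applies to every translate and rescaling of $F$. It shows that Gaussian averages of $F'$ are nearly orthogonal wherever the corresponding average of $W(F')$ is small. Near $\cO(n)$, the algebra behind Korn's inequality takes over.

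\begin{lemma}[Pointwise Korn inequality]\label{lem:korn}
Let $d(M)\le1/10$. Let $T_{ijk}$ be symmetric in $j,k$, and let $T_k$ be the matrix $(T_{ijk})_{ij}$. Then $d^2$ is smooth near $M$, and
\[
\frac12\sum_{k}D^2(d^2)(M)[T_k,T_k]\ge\frac16|T|^2 .
\]
\end{lemma}
\begin{proof}
We have $d^2=|M|^2-2\,\mathrm{tr}\sqrt{M^\top M}+n$, which is smooth on invertible matrices. Change bases orthogonally, using the left singular vectors for $i$ and the right ones for both $j$ and $k$. This preserves the symmetry of $T$ and both sides of the inequality. So we may take $M=\mathrm{diag}(\sigma_i)$ with $\sigma_i\ge9/10$.

For small $H$, the sum of the singular values of $M+H$ is the maximum of $e^S:(M+H)$ over skew-symmetric $S$. Its second-order term is
\[
\max_S\sum_{i<j}\Big(S_{ij}(H_{ij}-H_{ji})-\tfrac12S_{ij}^2(\sigma_i+\sigma_j)\Big)=\sum_{i<j}\frac{(H_{ij}-H_{ji})^2}{2(\sigma_i+\sigma_j)} .
\]
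It follows that $\frac12D^2(d^2)(M)[H,H]\ge|H|^2-\frac5{18}\sum_{i,j}(H_{ij}-H_{ji})^2$. By the symmetry of $T$,
\[
0\le\sum_{i,j,k}(T_{ijk}+T_{jki}+T_{kij})^2=3|T|^2+6\sum_{i,j,k}T_{ijk}T_{jik}.
\]
Hence $\sum_{i,j,k}(T_{ijk}-T_{jik})^2\le3|T|^2$, and the claim follows from $1-\frac{15}{18}=\frac16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(B_t)_{0\le t\le1}$ be a standard Brownian motion in $\R^n$, and let $\E_t$ denote conditional expectation given its past. Consider the bounded continuous martingales
\[
M_t=\E_tF'(B_1),\qquad e_t=\Lambda\,\E_tW(F'(B_1)),
\]
and the conditional variance $V_t=\E_t|F'(B_1)-M_t|^2$. For $t<1$, apply Lemma~\ref{lem:coarse} to $z\mapsto F(B_t+\sqrt{1-t}\,z)/\sqrt{1-t}$. This gives $V_t\le\frac1{800}+e_t$.

If $e_0\ge\frac1{800}$, then $\cN=V_0\le2e_0$ and we are done. Otherwise, let $\tau$ be the first time at which $e_t=\frac1{800}$, with $\tau=1$ if there is none. Optional stopping gives $\PP(\tau<1)\le800e_0$. For $t\le\tau$ with $t<1$, the inequality $d^2\le\Lambda W$ gives
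\[
V_t\le\tfrac1{400},\qquad d(M_t)\le\sqrt{V_t}+\sqrt{e_t}\le\tfrac1{10}.
\]

Let $u_t(y)=\int F(y+\sqrt{1-t}\,z)\,d\gamma(z)$. Then $M_t=u_t'(B_t)$ and $dM_t=\sum_kT_k\,dB_t^k$, where $T_{ijk}=\partial_j\partial_k(u_t)_i(B_t)$ is symmetric in $j,k$. Apply It\^o's formula and Lemma~\ref{lem:korn} up to time $\min\{\tau,t\}$, and let $t\uparrow1$. We obtain
\[
\tfrac16\,\E|M_\tau-M_0|^2\le\E\,d(M_\tau)^2\le\cD+\tfrac1{100}\PP(\tau<1).
\]
By the orthogonality of martingale increments,
\[
\cN=\E|M_\tau-M_0|^2+\E\big[V_\tau1_{\{\tau<1\}}\big]\le6\cD+\big(\tfrac6{100}+\tfrac1{400}\big)800e_0\le56e_0 .
\]
Since $e_0=\Lambda(n^2\cD+np)$, the theorem follows.
\end{proof}

\section{Discussion and future work}\label{se:discussion}

On Gaussian inputs, a Lipschitz network of constant relative nonlinearity must do one of two things. It must take each orientation on a constant fraction of the inputs, as the nonlinear orthogonal networks of \cite{mms} do, or its singular values must deviate from one by at least $c/n$ in root mean square. Either option alone is enough to reach constant relative nonlinearity.

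Our results do not cover the discontinuous layers of \cite{mms}. The networks in Theorem~\ref{thm:flex} may be very large, and we do not claim that training finds them. We also do not claim that the factor $n^2$ is optimal within restricted classes, such as invertible networks.

The main question we leave is the exact growth of $\kappa$ on convex bodies. For the ball it lies between $cn$ and $Cn^2$. A second direction is to study Jacobians that are nearly isometric only on a subspace that depends on the input, as in the general definition of persistent subspace orthogonality.

\appendix

\section{Proof of Theorem \ref{thm:piola}}\label{app:piola}

We smooth $F$ by the Ornstein--Uhlenbeck flow for a time $1/n$. The truncated expectation and its time derivative both reduce to integrals over the set where the cutoff varies. On that set, they are controlled by the dissipation of a convex function of the Jacobian. We begin with a dimension-free bound on the derivatives of the determinant.

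\begin{lemma}\label{lem:det}
Let $s(M)\le3$. Put $m=1+\|M\|$ and $[H]=|H|+|M:H|$. Then
\[
|\det M|\le\frac C{m^3},\qquad|D\det(M)(H)|\le\frac{C[H]}{m^3},\qquad|D^2\det(M)(H_1,H_2)|\le\frac{C[H_1][H_2]}{m^3}.
\]
\end{lemma}
\begin{proof}
Let $[H_1],[H_2]\le1$ and $Z=M+\zeta_1H_1+\zeta_2H_2$, with complex $|\zeta_1|,|\zeta_2|\le1$. Then $|Z|^2\le n+14$ and $\|Z-M\|\le2$. Each singular value of $Z$ satisfies
\[
\sigma\le e^{\sigma-1}=\exp\big(\tfrac12(\sigma^2-1)-\tfrac12(\sigma-1)^2\big).
\]
Multiplying these inequalities gives $|\det Z|\le e^7e^{-(\|Z\|-1)^2/2}\le Cm^{-3}$. Cauchy's estimates in $\zeta_1,\zeta_2$ and homogeneity finish the proof.
\end{proof}

Note that $y\cdot(\cof M)x=D\det(M)(yx^\top)$ and $[yx^\top]\le m|x||y|$. In particular $\|\cof M\|\le Cm^{-2}$ when $s(M)\le3$. The function $G$ vanishes unless $|x|,|y|\le2\sqrt{Kn}$, and we have $|w'|\le C/n$ and $|w''|\le C/n^2$. Differentiating \eqref{eq:G}, we conclude that, whenever $s(M)\le3$,
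\begin{equation}\label{eq:Gbounds}
|G|\le C_Kn,\qquad|\partial_xG|+|\partial_yG|\le\frac{C_K\sqrt n}m,\qquad|\partial_MG:H|\le\frac{C_Kn\,[H]}{m^2}.
\end{equation}
This proves the first assertion of the theorem.

\paragraph{The flow and its dissipation.} Let $\cL=\Delta-x\cdot\nabla$, so that $\E[f_1\cL f_2]=-\E[\nabla f_1\cdot\nabla f_2]$, and let $P_t=e^{t\cL}$. Put
\[
v=e^tP_tF,\qquad M=v'=P_tF',\qquad s=s(M),\qquad z=\partial_tv=\cL v+v .
\]
For $t>0$ these functions are smooth, and $M$ is bounded together with all its spatial derivatives. This justifies the integrations by parts below. We have
\begin{equation}\label{eq:flow}
(\cL v)'=\cL M-M,\qquad\partial_ts=M:\cL M=\cL s-|\nabla M|^2 .
\end{equation}
Define
\[
Q(t)=\E\big[1_{\{1/2\le s\le3\}}\big(|\nabla s|^2+|\nabla M|^2+n\big)\big].
\]

Choose a $C^2$ function $\psi$ that vanishes on $(-\infty,0]$, with $0\le\psi''\le1$, $\psi''=1$ on $[1/4,3]$ and $\psi''=0$ on $[4,\infty)$. Then $\psi,\psi',\psi''\ge c$ on $[1/2,3]$, and $\psi(s)\le4\min\{s,s^2\}$ for $s\ge0$. Using \eqref{eq:s}, separately for $\sqrt n\,d\le1$ and $\sqrt n\,d>1$, we find $\psi(s)\le Cnd^2$. Thus $\E\psi(s)\le Cn\cD(F)$ at $t=0$. By \eqref{eq:flow},
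\[
\frac d{dt}\E\psi(s)=-\E\big[\psi''(s)|\nabla s|^2+\psi'(s)|\nabla M|^2\big].
\]
This bounds the time integral of the two gradient terms in $Q$ by $Cn\cD(F)$. It also shows that $\E\psi(s)$ is nonincreasing, so that $\PP(s\ge1/2)\le Cn\cD(F)$ at all times. Therefore
\begin{equation}\label{eq:Q}
\int_0^{1/n}Q(t)\,dt\le Cn\,\cD(F).
\end{equation}

\paragraph{A localized bound on the velocity.} We claim that
\begin{equation}\label{eq:velocity}
\E\big[1_{\{1\le s\le2\}}\,m^{-2}|\cL v|^2\big]\le CQ .
\end{equation}
Let $\phi:\R\to[0,1]$ be a fixed smooth function supported in $[1/2,3]$ and equal to one on $[1,2]$. Put $\zeta=\phi(s)/m$. Since $|\nabla m|\le|\nabla M|$ a.e.,
\[
m|\nabla\zeta|\le C\,1_{\{1/2\le s\le3\}}\big(|\nabla s|+|\nabla M|\big).
\]
Integrating by parts twice and using \eqref{eq:flow}, we get
\begin{align*}
\E[\zeta^2|\cL v|^2]&=-2\,\E[\zeta\,\cL v\cdot M\nabla\zeta]-\E[\zeta^2M:(\cL M-M)]\\
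&=-2\,\E[\zeta\,\cL v\cdot M\nabla\zeta]+2\,\E[\zeta\,\nabla\zeta\cdot\nabla s]+\E\big[\zeta^2(|\nabla M|^2+|M|^2)\big].
\end{align*}
The first term is at most $\frac12\E[\zeta^2|\cL v|^2]+CQ$. The other two are at most $CQ$, because $|M|^2\le n+6$ where $\zeta\ne0$. This proves \eqref{eq:velocity}.

\paragraph{The truncated expectation.} For every smooth map $u:\R^n\to\R^n$, the rows of $\cof u'$ are divergence free and $(\cof u')(u')^\top=(\det u')I_n$. The product rule therefore gives
\begin{equation}\label{eq:null}
\gamma\,G(x,u,u')=\dv\Big(\gamma\;w\big(\tfrac12(|x|^2+|u|^2)\big)\,(\cof u')^\top u\Big).
\end{equation}
The vector field on the right has compact support. Put $g=G(x,v,M)$ and $I(t)=\E[\chi(s)g]$. Our aim is to bound $I(0)$. By \eqref{eq:null} and Lemma~\ref{lem:det}, for $t>0$,
\begin{equation}\label{eq:I}
|I(t)|=\big|\E[w\,\chi'(s)\,v\cdot(\cof M)\nabla s]\big|\le C_K\,\E\big[1_{\{1\le s\le2\}}\sqrt n\,|\nabla s|\big]\le C_KQ(t).
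\end{equation}

Identity \eqref{eq:null} also shows that $\E\,G(x,u,u')=0$ for all smooth $u$. Differentiate this at $u=v$ in the direction $\chi(s)z$ to obtain
\[
\E[\chi(s)\,\partial_tg]=-\E\big[\chi'(s)\,\partial_MG:(z\nabla s^\top)\big].
\]
Together with \eqref{eq:flow} and one more integration by parts, this yields
\[
I'(t)=-\E\Big[g\,\chi''(s)|\nabla s|^2+g\,\chi'(s)|\nabla M|^2+\chi'(s)\nabla g\cdot\nabla s+\chi'(s)\,\partial_MG:(z\nabla s^\top)\Big].
\]
Every term is supported in $\{1\le s\le2\}$. There we use \eqref{eq:Gbounds}, the identity $[\partial_kM]=|\partial_kM|+|\partial_ks|$, and the bound $|v|\le2\sqrt{Kn}$ on the support of $G$. They give $|g|\le C_Kn$ and
\[
|\nabla g|\le C_Kn\big(1+|\nabla s|+|\nabla M|\big),\qquad
|\partial_MG:(z\nabla s^\top)|\le C_Kn\,|\nabla s|\Big(\frac{|\cL v|}m+\sqrt n\Big).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:velocity},
\begin{equation}\label{eq:Iprime}
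|I'(t)|\le C_Kn\,Q(t).
\end{equation}

As $t\downarrow0$, we have $v\to F$ locally uniformly and $M\to F'$ boundedly in $L^2(\gamma)$. Hence $I$ is continuous at $0$. Combining \eqref{eq:Q}, \eqref{eq:I} and \eqref{eq:Iprime},
\[
|I(0)|\le n\int_0^{1/n}|I(t)|\,dt+\int_0^{1/n}|I'(t)|\,dt\le C_Kn^2\,\cD(F).
\]
This completes the proof. \qed

\section{Proof of Theorem \ref{thm:flex}}\label{app:flex}

We use three known results. A \emph{laminate of finite order} with barycenter $A$ is the final law of a matrix martingale that starts at $A$ and makes finitely many steps. At each step it either stays in place or splits into two matrices whose difference has rank one.
\begin{itemize}
\item \cite[Lemma 3.2]{ms} Let $\sum_j\lambda_j\delta_{A_j}$ be such a laminate, with distinct atoms. For every sufficiently small $\alpha>0$ there is a Lipschitz map $\varphi:[0,1]^n\to\R^n$, equal to $Ax$ on the boundary, such that each set $\{|\varphi'-A_j|<\alpha\}$ has measure $\lambda_j$.
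\item \cite{brehm} Every $1$-Lipschitz map from a finite subset of $\R^n$ to $\R^n$ extends to a \emph{piecewise isometry}: a continuous map of $\R^n$ that is an isometry on each cell of a locally finite polyhedral subdivision.
\item \cite{arora} Every continuous piecewise affine map with finitely many pieces is a ReLU network.
\end{itemize}

\paragraph{Changing orientation at a small cost.} Start from $I_n$ and perform rounds $j=1,\dots,N$. In round $j$, visit the $n$ diagonal entries in order. The entry being visited equals $1+(j-1)/n$. With probability $1/(2n+j)$, replace it by $-1$ and stop the whole process. Otherwise replace it by $1+j/n$. Each step has rank one and preserves the mean, since
\[
1+\frac jn-\frac{2+j/n}{2n+j}=1+\frac{j-1}n .
\]
The process survives $j$ rounds with probability
\[
\prod_{i=1}^j\Big(1-\frac1{2n+i}\Big)^n=\Big(1+\frac j{2n}\Big)^{-n}\le\Big(1+\frac j6\Big)^{-3},
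\]
where we used $n\ge3$. If $J$ is the last round begun, then $\E J^2\le\sum_{j\ge0}(2j+1)(1+j/6)^{-3}\le C$. The final matrix has all its singular values in $[1,1+J/n]$. Its determinant is negative unless the process survives all $N$ rounds.

Take $N$ large and $\alpha\le1/n$. We obtain a Lipschitz map $\varphi$ of the unit cube, equal to the identity on the boundary, such that $\sigma_i(\varphi')\ge2/3$ a.e.\ and
\begin{equation}\label{eq:block}
\int\max_i(\sigma_i(\varphi')-1)^2\,dx\le\frac C{n^2},\qquad\mathrm{vol}\{\det\varphi'>0\}\le\frac\eta2,\qquad\int\varphi'\,dx=I_n .
\end{equation}
Extend $\varphi(x)-x$ periodically, and set $\varphi_k(x)=\varphi(kx)/k$.

\paragraph{Modifying a piecewise isometry.} Let $f$ be a piecewise isometry. Consider the cubes of the grid $k^{-1}\mathbb Z^n$ that lie in a cell on which $f(x)=Ox+b$ with $\det O=-1$. Set $F_k=O\varphi_k+b$ on these cubes and $F_k=f$ elsewhere. The maps $F_k$ are Lipschitz, uniformly in $k$, and converge uniformly to $f$.

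Bounded periodic functions, rescaled in this way, converge weakly-$*$ to their averages. Since $\mu$ has a density, \eqref{eq:block} gives
\[
\limsup_k\E\max_i(\sigma_i(F_k')-1)^2\le\frac C{n^2},\qquad\limsup_kp_\mu(F_k)\le\frac\eta2,\qquad\E F_k'\to\E f' .
\]
Now fix $k$ large. Cut $F_k$ off at infinity, mollify it, and interpolate on a fine regular triangulation. This produces continuous piecewise affine maps with finitely many pieces that converge to $F_k$ locally uniformly, and whose Jacobians converge boundedly in $\mu$-measure. Since $\det F_k'\ne0$ a.e., all three quantities above converge as well. After enlarging $C$, we obtain ReLU networks that satisfy the two constraints of the theorem.

For part 1, choose $f$ to agree with the target on a fine finite net of the compact set. Both maps are $1$-Lipschitz, so they are uniformly close on that set. For part 2, take $f(x)=\abs(x-\bar x)$, with $\bar x$ the vector of coordinate medians of $\mu$. Then $\E f'=0$, while $|F_k'|^2\ge4n/9$ a.e. Hence the resulting networks have $\cN_\mu\ge n/4$ once the approximations are fine enough. \qed

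\section{Proofs of Theorem \ref{thm:domain} and Corollary \ref{co:convex}}\label{app:domain}

\begin{proof}[Proof of Theorem~\ref{thm:domain}]
Let $R\in SO(n)$ minimize $N=\E|F'(X)-R|^2$. Put $u(x)=F(x)-Rx$ and $e=\E W(F'(X))$. Let $\rho\ge4\sqrt n$, to be chosen later, and define
\[
\ell(x)=\frac{\delta(x)}{4\rho},\qquad T_z(x)=x+\ell(x)z .
\]
For $|z|\le2\rho$, the map $T_z$ is the identity plus a $\frac12$-Lipschitz map, and it fixes $\R^n\setminus\Omega$ pointwise. It is therefore a bi-Lipschitz bijection of $\Omega$. Its Jacobian determinant is $1+z\cdot\nabla\ell\in[\frac12,\frac32]$. Thus, for every measurable $h\ge0$,
\begin{equation}\label{eq:transport}
\tfrac23\,\E h(X)\le\E h(T_zX)\le2\,\E h(X).
\end{equation}

\emph{Local estimate.} For $x\in\Omega$, consider the Lipschitz map
\[
F_x(z)=Rz+\chi(|z|/\rho)\,\frac{u(T_zx)-u(x)}{\ell(x)} .
\]
For $|z|<\rho$ we have $F_x'(z)=F'(T_zx)$. The difference quotient equals $\int_0^1u'(T_{tz}x)z\,dt$ for a.e.\ $x$. Hence \eqref{eq:transport} gives $\E|F_X'(z)-R|^2\le CN$ for a.e.\ $z$. Also $\gamma(|z|\ge\rho)\le2^{n/2}e^{-\rho^2/4}=:q$. Apply Theorem~\ref{thm:main} to each $F_x$, using \eqref{eq:transport} for $|z|<\rho$ and \eqref{eq:compare} for $|z|\ge\rho$. We find
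\begin{equation}\label{eq:local}
\E\,\cN_\gamma(F_X)\le C(e+n^2qN).
\end{equation}

\emph{Gluing.} Let $k(z)=c_0\,\chi(2|z|/\rho)\,\gamma(z)$, with $c_0$ chosen to make $k$ a probability density. It is supported in $\{|z|\le\rho\}$, and $c_0\le2$ by Markov's inequality. The function
\[
g(x)=\int F'(T_zx)\,k(z)\,dz=\int F'(y)\,k\Big(\frac{y-x}{\ell(x)}\Big)\frac{dy}{\ell(x)^n}
\]
is bounded and locally Lipschitz in $\Omega$. For a.e.\ $x$ and every unit vector $\xi$,
\[
\ell(x)\,\partial_\xi g(x)=-\int F_x'(z)\,\dv_z\big[(\xi+\partial_\xi\ell(x)\,z)\,k(z)\big]\,dz .
\]
The divergence has integral zero. Its ratio to $\gamma$ has $L^2(\gamma)$ norm at most $C$, because $\xi\cdot z$ has norm $1$, $n-|z|^2$ has norm $\sqrt{2n}$, $|\partial_\xi\ell|\le n^{-1/2}$, and the terms containing $\chi'$ are bounded. Apply the Cauchy--Schwarz inequality to each entry of $g$, with $\xi$ in the direction of the gradient of that entry, and sum. This gives $\ell^2|\nabla g|^2\le C\cN_\gamma(F_x)$.

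Let $Z$ have density $k$ and be independent of $X$, and put $Y=T_ZX$. By \eqref{eq:transport}, conditioning on $X$, and \eqref{eq:wp},
\[
\tfrac23\,\cN_\mu(F)\le\E|F'(Y)-\E F'(Y)|^2\le2\,\E\,\cN_\gamma(F_X)+\E|g(X)-\E g(X)|^2\le C\Theta\rho^2\,\E\,\cN_\gamma(F_X).
\]
By \eqref{eq:compare} and \eqref{eq:mean}, $N\le3\cN_\mu(F)+8e$. With \eqref{eq:local}, we arrive at
\[
N\le C\Theta\rho^2(e+n^2qN).
\]
Take $\rho^2=C_1(n+\log\Theta)$ with a large absolute constant $C_1$. Then $C\Theta\rho^2n^2q\le\frac12$, and the last term can be absorbed because $N$ is finite.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:convex}]
Let $\Omega$ be convex with $B(0,r_0)\subseteq\Omega\subseteq B(0,r_1)$, and let $C_P$ be the Poincar\'e constant of its uniform measure. We claim that \eqref{eq:wp} holds with
\[
\Theta=(8n^2C_P+32r_1^2)/r_0^2 .
\]
Write $X=t\omega$ with $\omega\in\partial\Omega$. Then $t$ is independent of $\omega$ and has density $nt^{n-1}$ on $(0,1)$. By convexity, $\delta(t\omega)\ge(1-t)r_0$. Put $\lambda=1-1/n$, so that $\lambda^{-n}\le4$, and let $\mathcal E=\E[\delta^2|\nabla g|^2]$. Since $\delta\ge r_0/n$ on $\lambda\Omega$,
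\[
\Var g(\lambda X)\le C_P\,\E|\nabla g(\lambda X)|^2\le4C_Pn^2r_0^{-2}\,\mathcal E .
\]
For $h(t)=g(t\omega)$, the Cauchy--Schwarz inequality gives
\[
|h(t)-h(\lambda t)|^2\le2(1-t)^{-1/2}\int_{\lambda t}^t(1-a)^{3/2}h'(a)^2\,da .
\]
Multiply by $nt^{n-1}\le4na^{n-1}$, integrate, and exchange the order of integration. Using $|h'|\le r_1|\nabla g|$, we get $\E|g(X)-g(\lambda X)|^2\le16r_1^2r_0^{-2}\mathcal E$. The claim follows.

For the unit ball, $C_P\le C/n$ by \cite{bobkov}, so $\Theta\le Cn$. For $(-1,1)^n$ we have $C_P=4/\pi^2$, $r_0=1$ and $r_1=\sqrt n$, so $\Theta\le Cn^2$. For an isotropic convex body we may take $r_0=1$ and $r_1=n+1$ by \cite{kls}, and $C_P\le C\log n$ by \cite{klartag}, so $\Theta\le Cn^2\log n$. In each case, Theorem~\ref{thm:domain} and \eqref{eq:compare} give $\kappa^2\le Cn^3\Theta$.
\end{proof}

\end{document}
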